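# Measurement Inconsistency Criteria from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Gaussian measurements should be fused only if they agree. Hua and Wu test agreement through the fixed points of a Bayesian EM iteration for the scalar variance of a linear link between the two sources. Their main theorem gives a sufficient condition for a non-zero fixed point, a sufficient condition for its absence, and a bound on its location. This paper presents a shorter proof, with the same hypotheses and constants. All three statements are read from one identity, which writes the Mahalanobis distance between the measurements as a multiple of the gain of one EM step plus a factored remainder.

## 1 Introduction

A visual tracker often receives several measurements of related quantities, each with a mean and a covariance. When two confident measurements lie far apart, fusing them can give an estimate that neither supports. Hua and Wu [2] detect this situation by estimating the variance of the link between the two sources. They call the measurements inconsistent if the iteration for this variance has a non-zero fixed point.

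Their main result [2, Theorem 3.3] addresses three questions for a pair of sources: (a) when must such a fixed point exist, (b) when is it impossible, and (c) where can one be found? Their proof expands the fixed-point equation into a sum of rational functions and treats each question by its own argument. It uses three termwise estimates and an analysis of the global maximum of the sum.

This paper replaces these arguments with one identity,

$$(P+sI)^2=(a+b+2s)P+(P-aI)(P-bI),\qquad s=\sqrt{ab}, \tag{1}$$

where $P$ is the combined covariance and $a,b>0$ are free. Taking $a$ and $b$ to be the extreme eigenvalues of $P$ answers (a). Taking $a=b$ answers both (b) and (c). The proof starts from the model and uses only basic facts about symmetric matrices and the intermediate value theorem.

The closest previous work is [2, App. A], the only earlier proof known to us. We keep its reduction to a scalar equation, its use of continuity, its test point at the geometric mean of the extreme eigenvalues, and its observation of monotonicity beyond the largest eigenvalue. Using the sign of $(P-aI)(P-bI)P^{-1}$ when $[a,b]$ contains the spectrum is a classical device in proofs of the Kantorovich inequality; see Rennie [4] and also [1]. Related scalar fixed-point equations occur in sparse Bayesian learning [3]. No result of these works is assumed below.

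## 2 Formulation of two-source integration

We use the model of [2]. The measurements are $\{z_1,\Sigma_1\}$ and $\{z_2,\Sigma_2\}$, where $z_i\in\mathbb R^n$ and each $\Sigma_i$ is symmetric positive definite. The states $x_1,x_2\in\mathbb R^n$ are linked through the residual

$$e=x_1-Ax_2-\mu ,$$

where $A$ is any real $n\times n$ matrix and $\mu\in\mathbb R^n$. Let $s>0$ be the variance of the link, written $\sigma_{12}^2$ in [2]. The posterior of the states is proportional to $\exp(-J/2)$, with

$$J(x_1,x_2)=\sum_{i=1}^2(x_i-z_i)^T\Sigma_i^{-1}(x_i-z_i)+\frac{\|e\|^2}{s}. \tag{2}$$

The Bayesian EM alternates two steps. The E-Step computes the MAP estimate, i.e., the unique minimizer of the strictly convex quadratic $J$. The M-Step replaces $s$ by

$$T(s)=\frac1n\|e\|^2, \tag{3}$$

evaluated at that minimizer. As in the theorem of [2], the E-Step is exact and no regularization constant is added. We set $T(0)=0$, which makes $T$ continuous on $[0,\infty)$ by Eq. 5 below.

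## 3 Measurement inconsistency

The possible convergent values of the iteration $s_{k+1}=T(s_k)$ are exactly the fixed points of $T$. Indeed, a limit is fixed by continuity, and a fixed point is the limit of the iteration started there.

**Definition 3.1** ([2]) *The two measurements are inconsistent if $T$ has a positive fixed point, and consistent otherwise.*

Denote

$$r=z_1-Az_2-\mu,\qquad P=\Sigma_1+A\Sigma_2A^T,\qquad d=\frac1n\,r^TP^{-1}r. \tag{4}$$

The matrix $P$ is positive definite. Let $m$ and $M$ be its smallest and largest eigenvalues, so that $C_p=M/m$ is its condition number.

**Theorem 3.2** ([2, Theorem 3.3]) *In the two-source model of Section 2, zero is always a fixed point of $T$, and the following hold.*

*(a) If $d\ge B_c:=2+\sqrt{C_p}+1/\sqrt{C_p}$, there is also a positive fixed point.*

*(b) If $d<4$, zero is the only fixed point.*

*(c) If there is a positive fixed point, there is one in $(0,M]$.*

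App. A gives the proof. Part (c) leads to the initialization rule of [2, Corollary 3.4], which we include to connect the fixed points with actual runs of the algorithm.

**Corollary 3.3** *In the same model, the iteration converges from every $s_0\ge0$, and its limit is zero if $s_0$ is small enough. If $s_0\ge M$, for example $s_0=M$ or $s_0=\operatorname{tr}P$, the limit is positive exactly when the measurements are inconsistent.*

App. B gives the proof. Three remarks clarify the statement and the simplification.

- Part (c) concerns some fixed point, which need not be the limit reached from $M$. For $n=1$, $P=1$ and $r^2=9/2$, the fixed points are $0$, $1/2$ and $2$, and the iteration started at $M=1$ rises to $2$.

- The two thresholds are values of the same coefficient $2+\sqrt{a/b}+\sqrt{b/a}$. It equals $4$ when $a=b$ and $B_c$ when $(a,b)=(m,M)$.

- The steps of the earlier proof are replaced as follows.

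| Step | Proof in [2] | Proof in App. A |
|---|---|---|
| EM update | Block formula for both MAP estimates | One linear equation for $e$ |
| Preparation | Change of coordinates and normalization of $n$ rational terms | Eq. 1 |
| (a) | Termwise estimates at two test points, $(d-2)M$ and $\sqrt{mM}$ | The remainder is $\le0$ |
| (b) | A third termwise estimate | The remainder is $\ge0$ |
| (c) | Rise and fall of each term, location of a global maximizer, and a second crossing argument | The remainder from (b) is nondecreasing beyond $M$ |

## 4 Conclusions and future work

We gave a self-contained proof of the two-source consistency theorem of Hua and Wu, in which both algebraic criteria and the location bound come from one identity. The argument relies on there being a single link variance. Whether a similar identity exists for networks with several interacting links is left for future work.

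## References

[1] Z. Dostál. Rennie's generalization of Kantorovich's inequality in a Hilbert space. *Acta Universitatis Palackianae Olomucensis, Matematika*, 19:101–102, 1980.

[2] G. Hua and Y. Wu. Measurement integration under inconsistency for robust tracking. In *Proc. IEEE Conf. on Computer Vision and Pattern Recognition*, 2006. doi:10.1109/CVPR.2006.181.

[3] N. L. Pedersen, C. Navarro Manchón, M.-A. Badiu, D. Shutin, and B. H. Fleury. Sparse estimation using Bayesian hierarchical prior modeling for real and complex linear models. arXiv:1108.4324.

[4] B. C. Rennie. An inequality which includes that of Kantorovich. *American Mathematical Monthly*, 70:982, 1963.

## A Proof of Theorem 3.2

**Proof** Setting the gradient of Eq. 2 to zero gives $x_1=z_1-\Sigma_1e/s$ and $x_2=z_2+\Sigma_2A^Te/s$. Hence $e=r-Pe/s$, i.e., $e=s(P+sI)^{-1}r$, and

$$T(s)=s\,g(s),\qquad g(s)=\frac sn\,r^T(P+sI)^{-2}r. \tag{5}$$

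The fixed points are therefore zero and the solutions of $g(s)=1$. The gain $g$ is continuous and $g(0)=0$, so

$$g(t)\ge1\ \Longrightarrow\ T\text{ has a fixed point in }(0,t]. \tag{6}$$

Let $a,b>0$ and $s=\sqrt{ab}$. Eq. 1 holds because both sides equal $P^2+2sP+abI$. Multiplying it by $P^{-1}(P+sI)^{-2}$ and applying $\frac1n r^T(\cdot)\,r$ gives

$$d=\Big(2+\sqrt{\tfrac ab}+\sqrt{\tfrac ba}\Big)\,g(s)+\frac1n\,r^TR(P)\,r,\qquad R(\lambda)=\frac{(\lambda-a)(\lambda-b)}{\lambda(\lambda+s)^2}. \tag{7}$$

The symmetric matrix $R(P)$ acts as multiplication by $R(\lambda)$ on the $\lambda$-eigenspace of $P$. So the remainder in Eq. 7 inherits any sign, or monotonicity in $s$, that $R(\lambda)$ has for all $\lambda\in[m,M]$.

(a). Take $a=m$ and $b=M$. Then $R(\lambda)\le0$, so $B_c\,g(s)\ge d\ge B_c$. Thus $g(s)\ge1$, and Eq. 6 gives a positive fixed point.

(b). Take $a=b=s$. Then $R(\lambda)=\frac1\lambda\big(\frac{s-\lambda}{s+\lambda}\big)^2\ge0$, so $g(s)\le d/4<1$ for every $s>0$.

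(c). Keep $a=b=s$. For $s\ge M$, the ratio $\frac{s-\lambda}{s+\lambda}=1-\frac{2\lambda}{s+\lambda}$ is nonnegative and increasing in $s$. So the remainder is nondecreasing on $[M,\infty)$, and by Eq. 7, $g$ is nonincreasing there. A fixed point $s>M$ therefore forces $g(M)\ge g(s)=1$, and Eq. 6 gives one in $(0,M]$. ∎

## B Proof of Corollary 3.3

**Proof** On the $\lambda$-eigenspace of $P$, the matrix $s^2(P+sI)^{-2}$ acts as $(s/(\lambda+s))^2$, which increases with $s$ and is at most $1$. By Eq. 5, $T$ is nondecreasing and bounded. Every sequence $s_{k+1}=T(s_k)$ is thus monotone and bounded, and it converges to a fixed point. Near zero we have $g\le1/2$, so a small enough $s_0$ gives $s_k\le2^{-k}s_0\to0$.

If the measurements are consistent, every limit is zero. If they are inconsistent, Theorem 3.2(c) gives a fixed point $s_*\in(0,M]$. Since $s_k\ge s_*$ implies $s_{k+1}\ge T(s_*)=s_*$, any start $s_0\ge M$ has a limit of at least $s_*>0$. ∎
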